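# A Critical Cooling Constant for Hide-and-Seek on Faces of Codimension Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hide-and-Seek, the simulated annealing algorithm of Romeijn and Smith, converges however quickly it is cooled. We ask how quickly it can be cooled before the error stops following the temperature, and find a sharp threshold. We assume uniform directions, a convex feasible region in $\mathbb R^d$, and a unique, smooth, nondegenerate optimum at which exactly $m$ constraints are active, all linear, with $3\le m\le d-1$. Under the schedule $T_n=c/n$ the expected error is $n^{-\gamma+o(1)}$, where $\gamma=\min\{1,\max\{2/(m+1),c/c^*\}\}$ and $c^*$ is an explicit constant. For $c>0$, the expected error is of the order of the temperature if and only if $c>c^*$, and in that case we find the limiting distribution of the error. Zero temperature and geometric cooling both give the exponent $2/(m+1)$. The adaptive schedule of Romeijn and Smith, with known optimal value and an improvement probability of at least one half, gives a record error that is $O(1/n)$ in probability.

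**Key words.** Continuous simulated annealing, Hit-and-Run, cooling schedules, rate of convergence, stochastic approximation

## 1. Introduction

We study the problem

$$\max_{x\in S} f(x),\tag{P}$$

where $S$ is a compact convex body in $\mathbb R^d$ and $f$ is continuous with maximum $f^*$. Write $\phi(t)=\min\{1,e^{-t}\}$. With uniform directions, the Hide-and-Seek algorithm of Romeijn and Smith (1994) starts at an interior point $X_1$ and repeats two steps.

*Step 1.* Draw a line through $X_n$ with uniformly distributed direction, and a candidate $\tilde x$ uniformly from its intersection with $S$.

*Step 2.* Let $X_{n+1}=\tilde x$ with probability $\phi((f(X_n)-f(\tilde x))/T_n)$, and $X_{n+1}=X_n$ otherwise.

Our temperatures $T_n$ are always finite and nonincreasing. At temperature zero every deterioration is rejected, which gives Improving Hit-and-Run (Zabinsky *et al.*, 1993). The record value is $f_n^*=\max_{j\le n}f(X_j)$.

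In discrete simulated annealing the schedule $c/\ln n$ succeeds exactly when $c$ is at least a critical depth (Hajek, 1988). Hide-and-Seek is free of this restriction: it converges in probability whenever $T_n\to0$ (Bélisle, 1992). Romeijn and Smith also found, and could not explain, that zero temperature was often the best of their five schedules. It is therefore natural to ask whether Hide-and-Seek can be cooled too quickly at all, and if so, where the threshold lies.

We answer this question when the optimum is unique and nondegenerate, $f$ is smooth near it, and exactly $m$ constraints are active there, all linear, with $3\le m\le d-1$. The critical schedule is then $c^*/n$, for an explicit constant $c^*$. Under $T_n=c/n$ we prove

$$E[f^*-f(X_n)]=n^{-\gamma+o(1)},\qquad \gamma=\min\Big\{1,\ \max\Big\{\frac2{m+1},\frac c{c^*}\Big\}\Big\}.\tag{1}$$

Local optima play no part in this effect. For example, maximize the concave function $x_1+\dots+x_9-x_{10}^2$ over $[-1,1]^{10}$. The exponent is $1/5$ at zero temperature and $1$ for $c>c^*$.

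The mechanism is as follows. Near the face containing the optimum, a fixed fraction of all chords are short, with length comparable to the distance from the face. The temperature keeps this distance of order $T_n$, so it also acts as a step size along the face. The algorithm then behaves like a Robbins–Monro procedure with gain proportional to $T_n$. If the gain is too small, progress comes from rare long moves almost parallel to the face.

Section 2 studies a random walk on a cone, which determines $c^*$. Section 3 analyzes Hide-and-Seek near the optimum. Section 4 proves (1) and a limit theorem. Section 5 treats the adaptive schedule and compares our results with earlier work.

## 2. A Random Walk on a Cone

### 2.1. THE PROBLEM NEAR ITS OPTIMUM

The following assumptions hold throughout.

(A1) Problem (P) has a unique solution $x^*$, and $f$ is $C^3$ in a neighborhood of $x^*$.

(A2) Near $x^*$, the set $S$ is given by $v_i^\top(x-x^*)\le0$, $i=1,\dots,m$, where the $v_i$ are linearly independent and $3\le m\le d-1$. Moreover $\nabla f(x^*)=\sum_i\mu_iv_i$ with all $\mu_i>0$.

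(A3) On the orthogonal complement of the $v_i$, the form $-\nabla^2f(x^*)$ has eigenvalues $0<h_1\le\dots\le h_k$, where $k=d-m$.

We write $C$ and $\kappa$ for positive constants and $\rho$ for a constant in $(0,1)$. They may change from line to line and may depend on the problem, the schedule and fixed parameters. The norm $\|\cdot\|$ is total variation.

Put the origin at $x^*$. Choose orthonormal coordinates $x=(z,y)\in\mathbb R^m\times\mathbb R^k$ such that $z$ ranges over the span of the $v_i$ and the form in (A3) is $H=\operatorname{diag}(h_i)$. Set

$$u_i(z)=-\mu_iv_i^\top x,\qquad \ell=u_1+\dots+u_m,\qquad K=\{z:u_i(z)\ge0\text{ for all }i\}.$$

Then $S\subset K\times\mathbb R^k$, the two sets agree in a ball about the origin, and $\ell(z)\asymp|z|$ on $K$. By Taylor's theorem and compactness, the error $F=f^*-f$ satisfies

$$F(x)=\ell(z)+\tfrac12y^\top Hy+O(|z||x|+|y|^3),\qquad F(x)\asymp\ell(z)+|y|^2\ \text{ on }S.\tag{2}$$

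### 2.2. THE CONE WALK AND THE CRITICAL CONSTANT

The *cone walk* at temperature $T\in(0,\infty]$ moves from an interior point $z$ of $K$ as follows. Draw a uniform unit vector $\omega\in\mathbb R^m$ and let $I=\{\lambda:z+\lambda\omega\in K\}$. If $I$ is unbounded, that is, if $\omega\in K\cup(-K)$, stay at $z$. Otherwise draw $\lambda$ uniformly from $I$ and accept $\tilde z=z+\lambda\omega$ with probability $\phi(\lambda\ell(\omega)/T)$.

The candidate density is a constant multiple of $|\tilde z-z|^{1-m}/|I|$, which is symmetric in $z$ and $\tilde z$. For finite $T$, dividing the state by $T$ gives the walk at temperature 1. Its kernel $P$ is reversible with respect to the distribution $\pi$ with density proportional to $e^{-\ell}$ on $K$. Under $\pi$ the $u_i$ are independent standard exponential variables. We call the walk at $T=\infty$ *free* and denote its kernel by $P_\infty$.

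LEMMA 2.1. (a) $\Pr[t\le|I|<\infty]\le C\ell(z)/t$.

(b) *There is a set of candidates, called descents, of total probability at least $\kappa$, on which $\ell(\tilde z)\le(1-\kappa)\ell(z)$, $|I|\le C\ell(z)$, and the candidate density is at most $C\ell(z)^{-m}$.*

(c) *If $\tilde z$ is uniform on a segment in $K$ containing $z$, then $E\ell(\tilde z)^{-q}\le\ell(z)^{-q}/(1-q)$ for $0<q<1$.*

*Proof.* (a) Each finite endpoint of $I$ has the form $-u_i(z)/u_i(\omega)$, and $\Pr[|u(\omega)|\le t]\le Ct$ for any fixed nonzero linear form $u$.

(b) Let $u_j(z)\ge\ell(z)/m$ be the largest of the $u_i(z)$. Consider the vectors $v$ with $u_j(v)=-1$ and $1/(4m)<u_i(v)<1/(2m)$ for $i\ne j$. Their directions have a fixed positive probability. They satisfy $\ell(v)\le-1/2$, and their chords have length of order $\ell(z)$. Take the candidates $z+tv$ with $u_j(z)/2<t<u_j(z)$.

(c) The variable $\ell(\tilde z)$ stochastically dominates the uniform distribution on $[0,\ell(z)]$. □

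Since $|\lambda|\le C(\ell(z)+\ell(\tilde z))$, we have

$$\lambda\ell(\omega)\ge\kappa|\lambda|-2\ell(z)\qquad(\lambda\in I).\tag{3}$$

Let $a(w)$ be the expected squared displacement in one step of $P$ from $w$. Let $b(w)$ be the part of this expectation that comes from moves increasing $\ell$. By (3), $0\le b\le a\le C(1+\ell)^2$. Define

$$J=\pi(a),\qquad c_i=\frac{m-2}{h_iJ},\qquad c^*=c_1=\frac{m-2}{h_1J}.\tag{4}$$

PROPOSITION 2.2. *We have $\pi(b)=J/2$. Moreover, let $p_+\ge p_-$ be the numbers $\sum_iu_i(\omega)^+$ and $\sum_iu_i(\omega)^-$ in decreasing order. Then*

$$J=4E\Big[p_+p_-\int_0^1\frac{t^3\,dt}{(tp_++(1-t)p_-)^4};\ p_->0\Big].$$

*Proof.* By reversibility, moves increasing and decreasing $\ell$ contribute equally to $J$. Fix $\omega$ with $p_->0$. Under $\pi$, the distances $t_+$ and $t_-$ to the boundary in the directions of decreasing and increasing $\ell$ are independent exponential variables with rates $p_+$ and $p_-$. The decreasing moves contribute $E[t_+^3/(3(t_++t_-))]$. Substitute $t=t_+/(t_++t_-)$ and integrate out the sum. □

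### 2.3. CONVERGENCE TO THE STATIONARY DISTRIBUTION

The main point is to show that the walk escapes from the vertex.

LEMMA 2.3. *There are $q\in(0,1/4]$ and an integer $N$ such that $V=\ell^{-q}$ satisfies $P_\infty^NV\le V/4$.*

*Proof.* Call $z$ and $\tilde z$ *adjacent* if $\tilde z-z\notin K\cup(-K)$. This is an open condition, and distinct points with the same value of $\ell$ are adjacent.

The operator $P_\infty$ is a self-adjoint contraction on $L^2(K,dz)$. Its holding probability is a positive constant, so $-1$ is not an eigenvalue. An invariant function in $L^2$ has zero Dirichlet form, and so takes equal values at almost all adjacent pairs. It is therefore locally constant almost everywhere, hence constant, hence zero. By the spectral theorem, $\psi_j=P_\infty^j1_{\{\ell\le1\}}$ tends to zero in $L^2$. As $\int\psi_j$ is constant, for every $M$ we have

$$e_j:=\int_{\{\ell\le1\}}P_\infty^jV=\int_KV\psi_j\le\|V1_{\{\ell\le M\}}\|_2\,\|\psi_j\|_2+CM^{-q}.$$

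Thus $e_j\to0$.

Write $P_\infty=P'+P''$, where $P'$ consists of the descents. By Lemma 2.1, $P''V\le((1-q)^{-1}-\kappa)V\le\rho V$ for small $q$. The density bound for descents and scale invariance give $P'P_\infty^jV\le Ce_jV$. Splitting at the first descent,

$$P_\infty^NV\le\Big(\rho^N+C\sum_{i<N}\rho^ie_{N-1-i}\Big)V.$$

The coefficient tends to zero as $N\to\infty$. □

PROPOSITION 2.4. $\|P^j(w,\cdot)-\pi\|\le C\rho^j(V(w)+\ell(w))$.

*Proof.* Descents are always accepted and $te^{-t}\le1$, so $P\ell\le\rho\ell+1$.

By Lemma 2.1(a), a step from $z$ at temperature $T$ differs from a free step with probability at most $C(\ell(z)/T)^{1/2}$. Also, $N$ steps multiply $\ell$ by a factor that is uniformly bounded in probability. So $N$ steps of $P$ and of $P_\infty$ can be coupled with a failure probability $\delta$ that tends to zero with $\ell(w)$. By Lemma 2.1(c), one step at most triples the expectations of $V$ and $V^2$. The Cauchy–Schwarz inequality gives $P^NV(w)\le(1/4+3^{N/2}\delta^{1/2})V(w)$. Hence $P^NV\le V/2+C$ everywhere.

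The transition density is bounded below near each adjacent pair in $K\times K$. Every nonzero point of $K$ is adjacent to an interior point. By connectedness, any two interior points are linked by a finite chain of adjacent interior points. Compactness and the positive holding probability now give, for each $M$ and all large $j$, a common minorant for the measures $P^j(w,\cdot)$ with $V(w)+\ell(w)\le M$.

Harris' theorem (Hairer and Mattingly, 2011) states that a geometric drift inequality, together with a minorization on a sufficiently large sublevel set of the drift function, implies a bound of the stated form. Apply it to a power of $P^N$ and the function $V+\ell$. □

## 3. Hide-and-Seek Near the Optimum

### 3.1. THREE KINDS OF MOVES

Consider one iteration from an interior point $x=(z,y)$ at temperature $T\ge0$, with candidate $\tilde x=(\tilde z,\tilde y)$ and outcome $X^+=(Z^+,Y^+)$. The candidate density on $S$ is at least $\kappa|\tilde x-x|^{1-d}$. Acceptance means $F(\tilde x)\le F(x)+T\mathcal E$, where $\mathcal E$ is an independent standard exponential variable.

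Set $s=\ell(z)+T$. Fix a small constant $\delta_0$ and then a much smaller constant $r_0$. Call $r\in(0,r_0]$ *admissible* if

$$F(x)+T\le r^2/\ln^2r.$$

In this section $r$ is admissible. In particular $|y|\le r$ and $s\le Cr^2/\ln^2r\le r^2$.

Represent the direction by a standard normal vector and divide it by the length of its first $m$ components. This gives $(\omega,\xi)$, where $\omega$ is a uniform unit vector and $\xi\in\mathbb R^k$ is independent of $\omega$ and rotation invariant. With $\bar\xi=(1+|\xi|^2)^{1/2}$,

$$E\xi\xi^\top=\frac{\mathrm{Id}}{m-2},\qquad\Pr[\bar\xi>t]\le Ct^{-m}.\tag{5}$$

The candidate is $x+\lambda(\omega,\xi)$, with $\lambda$ uniform on an interval $\Lambda\subset I$. We make three distinctions.

(i) If $\Lambda\ne I$, the chord leaves a fixed ball about the origin, so $|\Lambda|\bar\xi\ge\kappa$. Hence $1/|\Lambda|=1/|I|+e$ with $0\le e\le C\bar\xi$. By an auxiliary coin toss we attribute each candidate to the *main* part $1/|I|$ or the *extra* part $e$ of this density.

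(ii) The candidate is *local* if $|\lambda|\le r^2$ and $|\lambda\xi|\le r$. Every such $\lambda\in I$ belongs to $\Lambda$. A nonlocal candidate has $F(\tilde x)\ge\kappa r^2$. Since $r^2/T\ge\ln^2r$, it is accepted with probability at most $e^{-\kappa r^2/T}\le CT^4$. Nonlocal moves are therefore absorbed in all the error terms below.

(iii) The candidate is *steep* if $r\bar\xi\le\delta_0$, and *flat* otherwise.

An accepted move is *ordinary* if it is local, steep and main. It is a *leap* if it is local, flat and extra. All other accepted moves are *residual*. Accordingly we write $Y^+-y=\Delta_{\rm ord}+\Delta_{\rm leap}+\Delta_{\rm res}$.

For a local candidate put $A=F(\tilde z,y)-F(z,y)$ and $D=F(\tilde z,\tilde y)-F(\tilde z,y)$. The quantity $A$ does not involve $\xi$, and

$$A=\lambda\ell(\omega)+O(r|\lambda|),\qquad D=O(r\bar\xi|\lambda|),\qquad D=\lambda\xi^\top Hy+O(r^2\bar\xi^2|\lambda|).\tag{6}$$

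Suppose the candidate is also steep, and let $t$ lie in the smallest interval containing $\lambda\ell(\omega)$, $A$ and $A+D$. By (3) and (6), $t\ge\kappa|\lambda|-2s$. Therefore

$$\phi(t/T)\le Ce^{-\kappa|\lambda|/s},\tag{7}$$

$$|\phi(t/T)-\phi(\lambda\ell(\omega)/T)|\le C\min\{1,r\bar\xi/|\ell(\omega)|\}\,e^{-\kappa|\lambda|/s}.\tag{8}$$

For (8), note that $t=\lambda\ell(\omega)(1+O(r\bar\xi/|\ell(\omega)|))$ and $|v\phi'(v)|\le C\phi(v)^{1/2}$. Both bounds also hold at $T=0$.

LEMMA 3.1. (a) $E|\Delta_{\rm ord}|^{5/2}\le Cs^{5/2}$ *and* $|E\Delta_{\rm ord}|\le Csr\ln(1/r)$.

(b) *If $T>0$, then*

$$E\Delta_{\rm ord}=-\frac{T\,b(z/T)}{m-2}Hy+O\Big(\frac{r^{3/2}s^3}{T^2}\Big),\qquad E\Delta_{\rm ord}\Delta_{\rm ord}^\top=\frac{T^2a(z/T)}{m-2}\mathrm{Id}+O\Big(\frac{r^{1/2}s^3}T\Big).$$

(c) $E|\Delta_{\rm res}|\le C(sr^{3/2}+r^{m+3})$.

(d) $\Pr[\text{leap}]\le Cr^{m+1}$ *and* $\Pr[\text{leap},\ |\tilde y_1|\le t]\le Cr^{m+1/2}t^{1/2}$.

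*Proof.* Let $E_0$ denote integration over main, steep, local candidates. This is a product measure in $(\omega,\lambda)$ and $\xi$, and it is symmetric in $\xi$. Hence

$$E\Delta_{\rm ord}=E_0\big[\lambda\xi\{\phi((A+D)/T)-\phi(A/T)\}\big].$$

(a) The first bound follows from (5) and (7). The second follows from the last display and (8), because the minimum in (8) has mean at most $Cr\bar\xi\ln(1/r)$ over $\omega$.

(b) The difference in braces is $(D/T)\int_0^1\phi'((A+vD)/T)\,dv$. Note that $E[\bar\xi^3;\text{steep}]\le Cr^{-1/2}$. By (6) and (7), replacing the factor $D$ by $\lambda\xi^\top Hy$ costs $O(r^{3/2}s^2/T)$.

Next replace the argument of $\phi'$ by $\lambda\ell(\omega)/T$. The two arguments have the same sign unless $|\ell(\omega)|\le Cr\bar\xi$, an event of conditional probability $O(r\bar\xi)$. When the signs agree, $\phi'$ changes by at most $C(r\bar\xi|\lambda|/T)e^{-\kappa|\lambda|/s}$. This replacement therefore costs $O(r^{3/2}s^3/T^2)$.

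The restrictions to steep and local candidates can now be dropped, since $E[\bar\xi^2;\text{flat}]\le Cr$ and $e^{-\kappa r^2/s}\le Cr$. The first formula follows from (5) and $\phi'(v)=-\phi(v)1_{\{v>0\}}$. For the second formula, replace $\phi((A+D)/T)$ by $\phi(\lambda\ell(\omega)/T)$ in the same way.

(c) Steep extra moves contribute at most $CE\bar\xi^2\int|\lambda|e^{-\kappa|\lambda|/s}d\lambda\le Cs^2$. By Lemma 2.1(a), flat main moves contribute at most

$$E[|\xi|;\text{flat}]\,E[\min\{|I|,r^2\};|I|<\infty]\le Cr^{m-1}s\,(1+\ln(r^2/s)).$$

Now distinguish the cases $s\ge r^6$ and $s<r^6$.

(d) Flat directions have probability at most $Cr^m$. Given such a direction, the extra part gives $v=\lambda|\xi|\in[-r,r]$ a bounded density. The vector $\zeta=\xi/|\xi|$ is uniform and independent of $|\xi|$. The set of $v$ with $|y_1+v\zeta_1|\le t$ has length at most $2\min\{r,t/|\zeta_1|\}\le2(rt/|\zeta_1|)^{1/2}$, and $E|\zeta_1|^{-1/2}<\infty$. □

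### 3.2. DRIFT INEQUALITIES

LEMMA 3.2. (a) *For $p\ge1$ and all $x$ and $T$,* $\ EF(X^+)^p\le\rho F(x)^p+C(T^p+|y|^{2p})$.

(b) *For $1<p\le3$ and admissible $r$,* $\ E\ell(Z^+)^p\le\rho\ell(z)^p+C(T^p+r^{m+1+2p})$.

*Proof.* We use $(v+v')^p\le(1+\delta)v^p+C_\delta v'^p$ with $\delta$ small.

(a) Always $F(X^+)\le F(x)+T\mathcal E$. If $|y|^2/\ell(z)$ is below a small constant, the candidate has $F(\tilde x)\le(1-\kappa)F(x)$ with probability at least $\kappa$. Near the origin this follows from (2), using descents with $|\xi|\le1$. Away from the origin it follows from the lower bound on the candidate density. In the remaining case $F(x)\le C|y|^2$.

(b) Descents with $|\xi|\le1$ are accepted, by (6). Also by (6), every accepted steep local move satisfies $\ell(\tilde z)\le(1+C\delta_0)(\ell(z)+T\mathcal E)$. For small $\delta_0$, steep moves and rejections thus contribute at most $\rho\ell(z)^p+CT^p$.

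Leaps contribute at most $Cr^{m+1+2p}$. By Lemma 2.1(a), flat main moves contribute at most $C\ell(z)r^{m+2p-2}$. Young's inequality bounds this by $\delta\ell(z)^p+C_\delta r^{m+1+2p}$, because $mp/(p-1)\ge m+1$. □

Let $Q(y)=F(0,y)$ for small $|y|$, extended so that $Q(y)\asymp|y|^2$ on $S$.

LEMMA 3.3. *For a suitable constant $B$, the function $U=Q(y)+B\ell(z)^2$ has the following properties. If $F(x)+T$ is small enough, then*

$$EU(X^+)\le U(x)-\kappa U(x)^{(m+3)/2}+CT^2.\tag{9}$$

*Given $M,\delta>0$, if $\ell(z)\le MT$ and $F(x)+T$ is small enough, then*

$$EU(X^+)\le\Big(1-\frac{2h_1T\,b(z/T)}{m-2}+\delta T\Big)U(x)+CT^2.\tag{10}$$

*Proof.* For a local candidate, $\Delta Q=Q(\tilde y)-Q(y)$ equals $D+O((s+|\lambda|)|\lambda\xi|)$. Whether or not the candidate is steep, (7) holds for $t=A$. It also holds for $t=A+D$ if $\Delta Q\ge0$ or $D\ge0$, since then $D\ge-Cr(s+|\lambda|)$.

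In the main part, write

$$\Delta Q\,\phi((A+D)/T)=\Delta Q\,\phi(A/T)+\Delta Q\,\{\phi((A+D)/T)-\phi(A/T)\}.$$

By symmetry in $\xi$, the first term integrates to $O(s^2)$. The second term is positive only if $\Delta Q$ and $D$ have opposite signs. In that case $|\Delta Q|\le C(s+|\lambda|)|\lambda\xi|$, and both values of $\phi$ obey (7). So the main part contributes at most $Cs^2$ to the expected change in $Q$.

In the extra part, moves with $\Delta Q>0$ obey (7) and contribute at most $Cs^2$, as in Lemma 3.1(c). Suppose $\ell(z)\le\kappa_1|y|^2$ for a small constant $\kappa_1$, and consider the candidates with

$$\tilde z-z\in K,\qquad\ell(\tilde z-z)\le\kappa_1|y|^2,\qquad|\tilde y|\le\kappa_1|y|.$$

They fill a volume of order $|y|^{2m+k}$ within distance $C|y|$ of $x$, so their probability is at least $\kappa|y|^{m+1}$. They are extra, because $I$ is unbounded. They are accepted and have $\Delta Q\le-\kappa|y|^2$. Thus the extra part contributes at most $Cs^2-\kappa|y|^{m+3}$. The same bound holds if $\ell(z)>\kappa_1|y|^2$, since then $|y|^{m+3}\le Cs^2$.

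Take the smallest admissible $r$, so that $r^{m+5}\le C(s^3+|y|^{m+4})$. Adding a large multiple $B$ of Lemma 3.2(b) with $p=2$, we bound the expected change in $U$ by $CT^2-\kappa(\ell(z)^2+|y|^{m+3})$. This gives (9).

For (10) we estimate the main part differently. Its flat moves with $\Delta Q>0$ contribute at most $CrT\,E[|\xi|;\text{flat}]\le CTr^3$. By Lemma 3.1, ordinary moves contribute

$$-\frac{T\,b(z/T)}{m-2}|Hy|^2+O(Tr^{5/2}+T^2).$$

Here $|Hy|^2\ge(2h_1-o(1))Q$, $r^{5/2}=o(Q+T)$ and $U=Q+O(T^2)$. The other terms are treated as before. □

### 3.3. COMPARISON WITH THE CONE WALK

LEMMA 3.4. *If $0<T\le T'$, the distribution of $Z^+$ is within total variation distance $C(r^{1/2}+1-T/T')$ of one step of the cone walk from $z$ at temperature $T'$.*

*Proof.* First let $T'=T$. Hide-and-Seek makes a move that is not ordinary with probability $O(s+r^m)$. Give the cone walk a dummy variable $\xi$. It then makes a flat or nonlocal move with probability $O(r)$. On the remaining candidates the two proposal measures agree, and by (8) the acceptance probabilities differ on average by $O(r\ln(1/r))$. For general $T'$, use $|\phi(t/T)-\phi(t/T')|\le C(1-T/T')$. □

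Write $X_n=(Z_n,Y_n)$, $W_n=Z_n/T_n$, $s_n=\ell(Z_n)+T_n$, $F_n=F(X_n)$ and $U_n=U(X_n)$. Let $\mathcal F_n$ be the history up to time $n$, including the auxiliary coin tosses.

LEMMA 3.5. *The following hold for every positive nonincreasing schedule, adaptive or not.*

(a) *There is $\kappa_2>0$ such that $E[V(W_{n+N})\mid\mathcal F_n]\le V(W_n)/2+C$ whenever $F_n+T_n\le\kappa_2$.*

(b) *For $L\ge1$, the distance $\|\Pr[Z_{n+L}/T_n\in\cdot\mid\mathcal F_n]-\pi\|$ is at most*

$$C\rho^L(V+\ell)(W_n)+CL(F_n+LT_n)^{1/5}+CL\,E[1-T_{n+L}/T_n\mid\mathcal F_n].$$

*Proof.* (a) By Lemma 2.1(c), the left side is at most $3^NV(W_n)$. So we need only consider small $\ell(W_n)$. The event $T_{n+N}<\delta T_n$ contributes at most $3^N\delta^qV(W_n)$, and we fix $\delta$ with $3^N\delta^q\le1/8$.

While the temperature is at least $\delta T_n$, couple $Z$ with the free walk, using Lemma 3.4 and the proof of Proposition 2.4. The probability of failure within $N$ steps is as small as we like if $\kappa_2$ and $\ell(W_n)$ are small. Lemma 2.3 and the Cauchy–Schwarz inequality bound the remaining contribution by $(1/4+1/8)V(W_n)$.

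(b) Couple $L$ steps with the cone walk at temperature $T_n$. By Lemma 3.4, step $j$ fails with conditional probability at most $C((F_j+T_j)^{1/5}+1-T_j/T_n)$. This bound is trivial if no $r$ is admissible. Now use $E[F_j\mid\mathcal F_n]\le F_n+LT_n$, Jensen's inequality and Proposition 2.4. □

## 4. Deterministic Cooling Schedules

In this section the schedule is deterministic and nonincreasing, with

$$T_n=c/n+O(n^{-2}),\qquad c\ge0.\tag{11}$$

The case $c=0$ includes geometric cooling and zero temperature, which are schedules C3 and C5 of Romeijn and Smith. Let $\alpha=2/(m+1)$, and let $\gamma$ be as in (1).

Besides the given start at time $n_0=1$, we allow a *restart* at a large time $n_0$ from any point with

$$n_0^{-2}<\ell(z)<2n_0^{-2},\qquad y_1>n_0^{-\gamma/2},\qquad|y|<2n_0^{-\gamma/2}.\tag{12}$$

The estimates of Section 4.1 hold for $n\ge n_0$, uniformly over all these starts.

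### 4.1. AVERAGING AND UPPER BOUNDS

LEMMA 4.1. (a) $\Pr[F_n>n^{-1/(4d)}]\le C\exp(-\kappa n^{1/4})$.

(b) *Let $c>0$, $\eta_0=1/(21d)$, $L=\lceil\ln^2n\rceil$ and $n\le j\le2n$. Outside an event of probability $O(n^{-3})$,*

$$\|\Pr[W_{j+L}\in\cdot\mid\mathcal F_j]-\pi\|\le Cn^{-\eta_0}.$$

(c) *Let $c>0$, and let the functions $\psi_j$ be measurable with $|\psi_j|\le1$. Outside an event of probability $O(n^{-2})$,*

$$\max_{n\le i<2n}\Big|\sum_{j=n}^i(\psi_j(W_j)-\pi(\psi_j))\Big|\le Cn^{1-\eta_0}.$$

*Proof.* We may assume that $n$ is large.

(a) Put $\varepsilon=\frac12n^{-1/(4d)}$. Each iteration ends in $\{F\le\varepsilon\}$ with conditional probability at least $\kappa\varepsilon^d$. Hence, outside an event of the stated probability, this set is visited during the last $\lfloor\sqrt n\rfloor$ iterations, and none of these iterations raises $F$ by more than $n^{-3/4}$. If the window reaches back to $n_0$, the starting point serves as the visit. It follows that $F_n\le\varepsilon+n^{-1/4}\le2\varepsilon$.

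(b) Let $n_1=\max\{n_0,\lceil\sqrt n\rceil\}$. Lemma 2.1(c) gives $EV(W_{n_1})\le Cn_03^{n_1-n_0}$. Iterating Lemma 3.5(a),

$$E[V(W_j);\ F_i+T_i\le\kappa_2\text{ for }n_1\le i<j]\le C2^{-(j-n_1)/N}EV(W_{n_1})+C\le Cn.$$

By (a) and Markov's inequality, $V(W_j)\le n^4$ and $F_j\le n^{-1/(4d)}$ outside an event of probability $O(n^{-3})$. Always $\ell(W_j)\le Cn$. Apply Lemma 3.5(b), and note that rescaling by $T_j/T_{j+L}=1+O(L/n)$ changes $\pi$ by $O(L/n)$ in total variation.

(c) Discard the first $L$ terms, and center each remaining term by its conditional expectation $L$ steps earlier. Part (b) controls these conditional expectations. Along each residue class modulo $L$, the centered terms are bounded martingale differences. By Azuma's inequality, all their partial sums are at most $n^{2/3}$ in absolute value, outside an event of probability $O(n^{-2})$. □

PROPOSITION 4.2. (a) *We have $EF_n\le Cn^{-\theta}$ for each $\theta<\gamma$. If $c>c^*$, this also holds for $\theta=1$.*

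(b) *Let $0<\theta<\gamma$. With probability tending to one as $n\to\infty$, the radius $j^{-\theta/2}$ is admissible at every time $j\ge n$.*

*Proof.* (a) By (9) and Lemma 4.1(a),

$$E[U_{n+1}\mid\mathcal F_n]\le U_n-\kappa U_n^{1+1/\alpha}+\epsilon_n,\tag{13}$$

where $\epsilon_n\ge0$ and $E\epsilon_n\le Cn^{-2}$. Jensen's inequality and induction give $EU_n\le Cn^{-\alpha}$.

Now let $0<\theta<\theta_1<c/c^*$ with $\theta\le1$, and put

$$g_n=T_n\Big(\frac{2h_1}{m-2}b(W_n)1_{\{\ell(W_n)\le M\}}-\delta\Big).$$

Then $|g_n|\le C/n$. By (9) and (10), $E[U_{n+1}\mid\mathcal F_n]\le(1-g_n)U_n+\epsilon_n$, with $\epsilon_n$ of the same kind. So for large $n$,

$$E\Big[U_{2n}\prod_{j=n}^{2n-1}(1-g_j)^{-1}\Big]\le EU_n+C/n.$$

Recall that $2h_1\pi(b)/(m-2)=1/c^*$. For large $M$ and small $\delta$, Lemma 4.1(c) shows that the product exceeds $2^{\theta_1}$ outside an event of probability $O(n^{-2})$. Hence $EU_{2n}\le2^{-\theta_1}EU_n+C/n$. Together with (13), this gives $EU_n\le Cn^{-\theta}$. Lemma 3.2(a) with $p=1$ transfers both bounds to $F_n$.

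(b) Choose $\theta<\theta_1<\theta_2<\gamma$. Optional stopping in (13) gives $\Pr[\sup_{j\ge i}U_j>t]\le Ci^{-\theta_2}/t$. Sum over dyadic $i$. With probability tending to one, $U_j\le j^{-\theta_1}$ for all $j\ge\max\{n_0,n/2\}$.

For $i\ge n$, restrict to the event that this bound holds before time $i$. Iterating Lemma 3.2(a) bounds the expectation of $F_i^p$ on this event by $Ci^{-p\theta_1}$. Take $p$ large, apply Markov's inequality and sum over $i$. □

### 4.2. THE LIMITING DISTRIBUTION

THEOREM 4.3. *Assume* (A1)–(A3) *and* (11), *and define $c_i$ and $c^*$ by* (4). *If $c>c^*$, then $E[f^*-f(X_n)]=O(1/n)$ and*

$$\frac{f^*-f(X_n)}{T_n}\ \longrightarrow\ \Gamma_m+\frac12\sum_{i=1}^{d-m}\frac c{c-c_i}N_i^2\qquad\text{in distribution}.$$

*Here $\Gamma_m$ has the gamma distribution with shape $m$ and scale 1, the $N_i$ are standard normal, and all are independent. If $c=c^*$, the left side tends to infinity in probability.*

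*Proof.* The bound on the mean is Proposition 4.2(a). Let $c\ge c^*$, fix $\delta\in(0,1)$, and put $n_1=\lceil\delta n\rceil$ and $r_j=j^{-0.49}$. By Proposition 4.2(b), we may stop at the first $j\ge n_1/2$ at which $r_j$ is not admissible. All moments below are restricted to times before this stop.

Lemma 3.2(b) gives $Es_j^3\le Cj^{-3}$ for $j\ge n_1$. Let $M_{j+1}$ be the centered ordinary increment. By Lemma 3.1,

$$Y_{j+1}=(\mathrm{Id}-g_jH)Y_j+M_{j+1}+R_{j+1},\qquad g_j=\frac{T_j\,b(W_j)}{m-2},$$

where

$$E|R_{j+1}|\le C(r_j^{3/2}/j+r_j^{m+2})\le Cj^{-1.7},\qquad E|M_{j+1}|^{5/2}\le Cj^{-5/2}.$$

The conditional covariance of $M_{j+1}$ is $T_j^2a(W_j)\mathrm{Id}/(m-2)$, up to an error with mean absolute value $o(j^{-2})$.

The variables $a(W_j)$ and $b(W_j)$ are bounded in $L^{3/2}$. So $\max_{n_1\le j\le n}g_j\to0$ in probability. By truncation, Lemma 4.1(c) also gives the law of large numbers for these variables with bounded deterministic weights. Hence the diagonal matrix $G_j=\prod_{l=n_1}^{j-1}(\mathrm{Id}-g_lH)^{-1}$ has entries $(j/n_1)^{c/(2c_i)}(1+o_P(1))$, uniformly for $n_1\le j\le n$. Moreover,

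$$G_nY_n=Y_{n_1}+\sum_{j=n_1}^{n-1}G_{j+1}M_{j+1}+o_P(n^{-1/2}).$$

After multiplication by $\sqrt n$, the martingale satisfies the conditional Lyapunov condition, and its conditional covariance converges in probability to a constant matrix. These are sufficient conditions for the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). They remain valid after conditioning on events in $\mathcal F_{n_1}$ with probability bounded away from zero. We obtain

$$\sqrt n\,Y_{n,i}=(1+o_P(1))\big(\delta^{c/(2c_i)}\sqrt n\,Y_{n_1,i}+\zeta_{n,i}\big).\tag{14}$$

Here the $\zeta_{n,i}$ are asymptotically centered normal, independent of each other and of $\mathcal F_{n_1}$, with variances

$$\frac{c^2}{h_ic_i}\int_\delta^1t^{c/c_i-2}\,dt.$$

If $c=c^*$, the first variance is a multiple of $\ln(1/\delta)$. Thus $\limsup_n\Pr[\sqrt n|Y_{n,1}|\le t]\le Ct/\sqrt{\ln(1/\delta)}$ for every $t$. Letting $\delta\to0$ proves the last assertion.

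If $c>c^*$, the first term inside the second bracket of (14) has second moment $O(\delta^{c/c_i-1})$. Letting $\delta\to0$, we find that $\sqrt nY_n$ converges to a normal vector with independent components of variances $c^2/(h_i(c-c_i))$.

For $L=O(\ln^2n)$, the moment bounds above give $Y_n-Y_{n-L}=o_P(n^{-1/2})$. By Lemma 4.1(b), $W_n$ is therefore asymptotically independent of $\sqrt nY_n$, with distribution $\pi$. The result follows from (2). □

REMARKS ON THEOREM 4.3.

1. For an exact Boltzmann sample at temperature $T_n$, (2) gives the same limit with all weights $c/(c-c_i)$ replaced by 1. The weights measure how far the algorithm lags behind its target.
2. If all $h_i$ are equal, the mean of the limiting distribution of $n(f^*-f(X_n))$ is smallest at $c=c^*\big(1+\sqrt{(d-m)/(d+m)}\big)$.

### 4.3. THE CONVERGENCE EXPONENT

THEOREM 4.4. *Assume* (A1)–(A3) *and* (11). *For every interior starting point,*

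$$E[f^*-f(X_n)]=n^{-\gamma+o(1)},\qquad\gamma=\begin{cases}2/(m+1),&0\le c\le2c^*/(m+1),\\ c/c^*,&2c^*/(m+1)\le c\le c^*,\\ 1,&c\ge c^*.\end{cases}$$

*If $c<c^*$, then also $E[f^*-f_n^*]=n^{-\gamma+o(1)}$.*

*Proof.* By Proposition 4.2 and Theorem 4.3, it remains to bound $E[f^*-f_n^*]$ from below when $c<c^*$. Fix a small $\varepsilon>0$ and put

$$r_n=n^{-\gamma/2+\varepsilon},\qquad t_n=n^{-\gamma/2-(2m+2)\varepsilon}.$$

Write $y_n$ for the first component of $Y_n$. We claim that after a restart (12), $|y_n|\ge t_n/8$ for all $n\ge n_0$, with probability tending to one as $n_0\to\infty$.

The claim suffices. For large $n_0$, (12) defines an open subset of $S$ on which $F<F(X_1)$. With positive probability the original chain enters it at the first iteration and stays put until time $n_0$. So with positive probability, $f^*-f_n^*\ge\kappa t_n^2$ for all large $n$. Since $\varepsilon$ is arbitrary, the theorem follows.

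To prove the claim, stop at the first time at which $r_n$ is not admissible. By Proposition 4.2(b), the probability of ever stopping tends to zero. Moments are again restricted to times before the stop.

*The recursion.* Let $p=1+\alpha$. For small $\varepsilon$ we have $r_n^{m+1+2p}\le n^{-p-\alpha^2/2}$. Lemma 3.2(b) therefore gives

$$Es_n^p\le Cn^{-p}\quad\text{if }c>0,\qquad Es_n^p\le Cn^{-p-\alpha^2/2}\quad\text{if }c=0.\tag{15}$$

Set $\nu=\eta_0/3$. Put $g_n=h_1T_nb(W_n)1_{\{\ell(W_n)\le n^\nu\}}/(m-2)$ if $c>0$, and $g_n=0$ if $c=0$. Taking first components, let $M_{n+1}$ be the centered ordinary increment and let $R_{n+1}=\Delta_{\rm res}+E[\Delta_{\rm ord}\mid\mathcal F_n]+g_ny_n$. Unless iteration $n$ is a leap,

$$y_{n+1}=(1-g_n)y_n+M_{n+1}+R_{n+1}.\tag{16}$$

There is $\eta>0$, independent of the small number $\varepsilon$, such that

$$EM_{n+1}^2\le Cr_n^2n^{-1-\eta},\qquad E|R_{n+1}|\le Cr_nn^{-1-\eta}.\tag{17}$$

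For the first bound, use $Es_n^2\le r_n^{4-2p}Es_n^p\le Cr_n^2n^{-1}(nr_n^2)^{-\alpha}$ and $\gamma<1$. For the second, Lemma 3.1(c) and (15) handle $\Delta_{\rm res}$. The rest of $R_{n+1}$ is bounded as follows.

- If $c>0$ and $\ell(W_n)\le n^\nu$, Lemma 3.1(b) gives $Cr_n^{3/2}n^{3\nu-1}$, and $3\nu<\alpha/8$.
- If $c>0$ and $\ell(W_n)>n^\nu$, Lemma 3.1(a) and (15) give a mean of at most $Cr_nn^{-1-\alpha\nu}\ln n$.
- If $c=0$, they give a mean of at most $Cr_nn^{-1-\alpha^2/(2p)}\ln n$.

*Three likely events.* Each of the following has probability tending to one as $n_0\to\infty$.

(i) For all $n\ge n_0$, the product $G_n=\prod_{j=n_0}^{n-1}(1-g_j)^{-1}$ is within a factor 2 of $(n/n_0)^{c/(2c^*)}$. Indeed $g_j\le Cj^{2\nu-1}$, so by Lemma 4.1(c) a dyadic block starting at $l$ contributes an error $O(l^{-\nu})$ to $\ln G_n$. Since $G_{n+1}$ is $\mathcal F_n$-measurable, we may also stop just before this bound fails.

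(ii) For every $l=2^in_0$, the partial sums of $G_{j+1}(M_{j+1}+R_{j+1})$ over $l\le j<2l$ are at most $(l/n_0)^{c/(2c^*)}r_l\,l^{-\eta/3}$ in absolute value. By (17) and the inequalities of Doob and Markov, a block fails with probability $O(l^{-\eta/3})$.

(iii) Every leap arriving at a time $i$ has $|y_i|>t_i$. By Lemma 3.1(d), the probability of failure at time $i$ is at most $Cr_i^{m+1/2}t_i^{1/2}\le Ci^{-1-\varepsilon/2}$.

*Conclusion.* Suppose these events occur and there is no stop. Fix $n$. Let $i\le n$ be the arrival time of the last leap, or $n_0$ if there has been none. Then $|y_i|\ge t_i$. Take $\varepsilon$ with $(2m+3)\varepsilon<\eta/3$. Since $c/c^*\le\gamma$, the bounds in (ii) decrease geometrically from block to block. So for large $n_0$, (16) gives

$$|G_ny_n-G_iy_i|\le CG_ir_ii^{-\eta/3}\le\tfrac12G_it_i.$$

Hence $|y_n|\ge\frac12t_iG_i/G_n\ge\frac18t_i(i/n)^{\gamma/2}\ge\frac18t_n$. □

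## 5. The Adaptive Cooling Schedule

### 5.1. A BOUND ON THE RECORD ERROR

Schedule C1 of Romeijn and Smith is

$$T_n=2(f^*-f_n^*)/\chi.\tag{18}$$

Here $\chi$ is the quantile of the chi-squared distribution with $d$ degrees of freedom at the desired probability of improvement. If this probability is at least $1/2$, then $\chi>d-1$.

THEOREM 5.1. *Assume* (A1)–(A3) *and use the schedule* (18) *with $\chi>d-m$. Then $n(f^*-f_n^*)$ is bounded in probability.*

*Proof.* We begin with crude almost sure bounds. Each iteration ends in $\{F\le\varepsilon\}$ with probability at least $\kappa\varepsilon^d$, so eventually $T_n\le Cn^{-1/(2d)}$. The argument of Lemma 4.1(a), with a fixed level and windows of length $\ln^2n$, then gives $F_n\to0$. For each $n_1$, Lemma 3.5(a) bounds $E[V(W_n);\ F_i+T_i\le\kappa_2\text{ for }n_1\le i<n]$ uniformly in $n$. By the Borel–Cantelli lemma, eventually

$$V(W_n)\le n^2\le T_n^{-5d}.\tag{19}$$

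*One stage.* Fix a small $\delta>0$, and let $\varepsilon\to0$. Put $T=2\varepsilon/\chi$, $r=\varepsilon^{0.49}$ and $L=\lceil\ln^2\varepsilon\rceil$. Let $\sigma$ be the first time with $F_n\le\varepsilon$. Let $\tau$ be the first $n\ge\sigma$ at which $F_n\le(1-\delta)\varepsilon$, or $V(W_n)>T_n^{-5d}$, or $r$ is not admissible. For $\sigma\le n<\tau$ we have $(1-\delta)T<T_n\le T$.

The mean $\bar\tau=E(\tau-\sigma)$ is finite, and we show that $\bar\tau\le C/\varepsilon$. We may assume $\bar\tau\ge1/\varepsilon$. Define the average

$$\mathbb A[\,\cdot\,]=\bar\tau^{-1}E\sum_{\sigma\le n<\tau}(\cdot),$$

and put $w_n=Z_n/T$. Summing Lemma 3.2(b) gives $\mathbb A[\ell(w_n)^3]\le C$, with $C$ independent of $\delta$.

Since $\sum_{n\ge\sigma}(T_n-T_{n+L})\le LT$, the distance in Lemma 3.5(b) has average $o(1)$. Shifting $n$ by $L$ changes the average of a bounded function by $O(L\varepsilon)$. Hence the distribution of $w_n$ under $\mathbb A$ is within $C\delta+o(1)$ of $\pi$ in total variation.

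Next, the event $B_n=\{Y_n^\top HY_n<2(1-2\delta)\varepsilon\}$ has average probability $o(1)$. To see this, note that $\mathbb A|Y_{n+1}-Y_n|\le C\varepsilon$ by Lemma 3.1. So, apart from average probability $o(1)$, we have $n+L<\tau$ and $|Y_{n+L}-Y_n|\le\varepsilon^{3/4}$. On $B_n$, these two conditions and (2) exclude the event $\ell(Z_{n+L})\le\delta\varepsilon/2$, which would end the stage. But by Lemma 3.5(b), that event has conditional probability at least a constant $\kappa_\delta>0$, up to an error of average $o(1)$.

By Lemma 3.1, the conditional mean of $|Y_{n+1}|^2-|Y_n|^2$ is

$$\frac{T_n^2}{m-2}\Big(k\,a(W_n)-2b(W_n)\frac{Y_n^\top HY_n}{T_n}\Big)+o(\varepsilon^2)(1+\ell(w_n))^3.$$

The ratio $Y_n^\top HY_n/T_n$ is nonnegative, and outside $B_n$ it is at least $(1-2\delta)\chi$. Replacing $T_n^2a(W_n)$ and $T_n^2b(W_n)$ by $T^2a(w_n)$ and $T^2b(w_n)$ costs $O(\delta s_n^2)$, by (3) and $|v\phi'(v)|\le C\phi(v)^{1/2}$. The third moment bound gives uniform integrability. The average of the display is therefore at most

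$$\frac{T^2}{m-2}\big((k-\chi)J+\epsilon_\delta+o(1)\big),$$

where $\epsilon_\delta\to0$ as $\delta\to0$. Since $\chi>k$, we can fix $\delta$ so that this is at most $-\kappa\varepsilon^2$ for small $\varepsilon$. Optional stopping gives $0\le E|Y_\tau|^2\le C\varepsilon-\kappa\varepsilon^2\bar\tau$. Thus $\bar\tau\le C/\varepsilon$.

*Joining the stages.* By (9) and the bound on $\bar\tau$, the probability that $U$ exceeds $\varepsilon^{0.99}$ during $[\sigma,\tau]$ is $O(\varepsilon^{0.01})$. Let $\tau'$ be the earlier of $\tau$ and the first such time. Lemma 3.2(a) gives $EF_{\tau'}^p\le C\varepsilon^{0.99p-1}$. Admissibility can fail only if $F>\varepsilon^{0.985}$. Taking $p$ large, we see that the stage ends for this reason with probability $O(\varepsilon^{0.01})$.

Apply this with $\varepsilon_i=(1-\delta)^i$, and call the resulting times $\sigma_i$ and $\tau_i$. By (19) and the Borel–Cantelli lemma, almost surely $\tau_i=\sigma_{i+1}$ for all large $i$. So $\sigma_i$ is at most a fixed finite random variable plus a sum of stage lengths with mean $O(1/\varepsilon_i)$. Thus $\varepsilon_i\sigma_i$ is bounded in probability, which proves the theorem. □

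### 5.2. COMPARISON WITH OTHER RESULTS

Bélisle (1992) proves convergence of Hide-and-Seek under much weaker assumptions than ours, but without a rate. Zabinsky *et al.* (1993) bound the dependence of Improving Hit-and-Run on the dimension for elliptical programs. Locatelli (2001) gives upper bounds on first hitting times for annealing algorithms that use the optimal value. Shen *et al.* (2007) derive a schedule from an idealized algorithm with exact Boltzmann samples. We know of no earlier critical cooling constant or limit law for Hide-and-Seek.

Kalai and Vempala (2006) need a number of steps that is only logarithmic in the inverse accuracy for linear objectives over convex bodies. Their algorithm is different: it samples the Boltzmann density on each chord and reshapes the direction distribution as it cools.

Several ideas in our proofs come from elsewhere. A threshold for gains $c/n$, set by the smallest curvature, is classical in stochastic approximation, as is the variance factor in Theorem 4.3 (Chung, 1954; Fabian, 1968). Fort (2015) treats Markovian noise, and Pelletier (1998) treats gradient-based annealing. In those procedures the user supplies the gain. Here it arises from the lengths of the chords, and it competes with the leaps.

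The closest probabilistic work is that of Beskos *et al.* (2018). They average over fast transverse coordinates to obtain a diffusion limit for a stationary random walk Metropolis chain on a ridge, with a prescribed step size. They also find that small steps become preferable to long ones from codimension three on. Escape from a corner was studied for the Hit-and-Run sampler by Lovász and Vempala (2006), using conductance.

## 6. Concluding Remarks

Under (A1)–(A3), Hide-and-Seek has a critical cooling constant, which governs its rate of convergence. The scale $1/\ln n$ of the discrete theory becomes $1/n$. The depth of a local optimum is replaced by the quantity (4), which depends only on the active constraints, their multipliers and the smallest curvature along the face. On these problems zero temperature and geometric cooling lose a power of $n$, while the adaptive schedule (18) with $\chi>d-m$ needs no knowledge of $c^*$. The linearly constrained test problems on which Romeijn and Smith found zero temperature best are two-dimensional, so they fall outside our assumptions.

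Our results count iterations for a fixed problem, and we have not tracked how the error terms depend on the dimension. The lower bound for $c<c^*$ is proved in expectation and with positive probability, but not almost surely. We have not treated curved active constraints, the cases $m\le2$ and $m=d$, or the version of (18) in which $f^*$ is estimated.

## References

Bélisle, C. J. P. (1992), Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$, *Journal of Applied Probability* **29**, 885–895.

Beskos, A., G. Roberts, A. Thiery, and N. Pillai (2018), Asymptotic analysis of the random walk Metropolis algorithm on ridged densities, *Annals of Applied Probability* **28**, 2966–3001.

Chung, K. L. (1954), On a stochastic approximation method, *Annals of Mathematical Statistics* **25**, 463–483.

Fabian, V. (1968), On asymptotic normality in stochastic approximation, *Annals of Mathematical Statistics* **39**, 1327–1332.

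Fort, G. (2015), Central limit theorems for stochastic approximation with controlled Markov chain dynamics, *ESAIM: Probability and Statistics* **19**, 60–80.

Hairer, M. and J. C. Mattingly (2011), Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, Basel, 109–117.

Hajek, B. (1988), Cooling schedules for optimal annealing, *Mathematics of Operations Research* **13**, 311–329.

Hall, P. and C. C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press, New York.

Kalai, A. T. and S. Vempala (2006), Simulated annealing for convex optimization, *Mathematics of Operations Research* **31**, 253–266.

Locatelli, M. (2001), Convergence and first hitting time of simulated annealing algorithms for continuous global optimization, *Mathematical Methods of Operations Research* **54**, 171–199.

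Lovász, L. and S. Vempala (2006), Hit-and-run from a corner, *SIAM Journal on Computing* **35**, 985–1005.

Pelletier, M. (1998), Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing, *Annals of Applied Probability* **8**, 10–44.

Romeijn, H. E. and R. L. Smith (1994), Simulated annealing for constrained global optimization, *Journal of Global Optimization* **5**, 101–126.

Shen, Y., S. Kiatsupaibul, Z. B. Zabinsky, and R. L. Smith (2007), An analytically derived cooling schedule for simulated annealing, *Journal of Global Optimization* **38**, 333–365.

Zabinsky, Z. B., R. L. Smith, J. F. McDonald, H. E. Romeijn, and D. E. Kaufman (1993), Improving Hit-and-Run for global optimization, *Journal of Global Optimization* **3**, 171–192.
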